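\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib,booktabs,amsmath,amsthm,amssymb,fullpage,times,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tot}{\mathsf{Total}}
\newcommand{\Arm}{\mathsf{Arm}}
\newcommand{\Mtot}{M_{\mathrm{total}}}
\newcommand{\Marm}{M_{\mathrm{arm}}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\hi}{\overline{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}

\title{The Exact Worst-Case Price of Variance-Dependent Regret Bounds\\
in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The UCB-V algorithm has regret $O(\sum_{i:\Delta_i>0}(\frac{\sigma_i^2}{\Delta_i}+1)\log T)$ on every stochastic $K$-armed bandit at every horizon $T$, however noisy the optimal arm is. \citet{ito2022} combined an asymptotic form of this bound with adversarial regret of about $\sqrt{KT\log T}$. We determine how far the two guarantees can be improved together. Among algorithms satisfying the finite-time bound of UCB-V, the optimal adversarial regret is $\Theta(\sqrt{(K+\log T)T})$. Thus the logarithm can be separated from $K$, but it cannot be removed. If the bound is required for each arm separately, as UCB-V also provides, the optimal rate becomes $\Theta(\sqrt{KT\log T})$. For fixed $K$ we find the exact asymptotic values, $\frac12\sqrt{T\log T}$ and $\frac12\sqrt{(K-1)T\log T}$, and show that allowing a remainder $T^b$ in the stochastic bound multiplies both by $\sqrt{1-2b}$. The lower bounds hold already in stochastic environments, and the matching algorithms work against adaptive adversaries. We also give a two-armed example on which the algorithm of Ito et al.\ has regret $\Omega(\sqrt T/\log T)$ while UCB-V has regret $O(\log T)$.
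\end{abstract}

\section{Introduction}
A player in the multi-armed bandit (MAB) problem faces $K$ arms for $T$ rounds. At round $t$ a hidden vector $\ell(t)\in[0,1]^K$ is fixed, the player selects $I(t)\in[K]$, and the single coordinate $\ell_{I(t)}(t)$ is revealed. The regret to arm $j$ and the overall regret are
\begin{align}
R_j(T)=\E\left[\sum_{t=1}^T\bigl(\ell_{I(t)}(t)-\ell_j(t)\bigr)\right],\qquad R(T)=\max_{j\in[K]}R_j(T).
\end{align}

When the loss vectors are i.i.d., arms of small variance are cheap to rule out. Let $\Delta_i$ and $\sigma_i^2$ be the gap and the variance of arm $i$, and let $P_i$ be its expected number of pulls. The UCB-V algorithm \citep{audibert2009} satisfies
\begin{align}
\label{eq:ucbv}
\Delta_iP_i=O(h_i\log T),\quad R(T)=O(H\log T),\quad\mbox{where}\quad h_i=\frac{\sigma_i^2}{\Delta_i}+1,\quad H=\sum_{i:\Delta_i>0}h_i .
\end{align}
The constants are universal, and the variance of the optimal arm does not appear. When the losses are adversarial, the minimax regret is $\Theta(\sqrt{KT})$. Best-of-both-worlds (BOBW) algorithms such as Tsallis-INF \citep{zimmert2021} attain this rate together with logarithmic stochastic regret, but their bounds do not involve the variances.

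\citet{ito2022} gave the first variance-dependent BOBW algorithm. Its stochastic regret is $O(H\log T)+o(\log T)$ and its adversarial regret is at most $\sqrt{KT\log T}+O(K\log T)$. Each bound leaves something to improve. The $o(\log T)$ term depends on the instance, whereas \eqref{eq:ucbv} has no remainder. The adversarial bound exceeds the minimax rate by a factor $\sqrt{\log T}$. Later work removed this factor for other data-dependent BOBW guarantees \citep{nguyen2025,mzhang2026}, so one might expect that a single algorithm can satisfy both \eqref{eq:ucbv} and $R(T)=O(\sqrt{KT})$. We show that none can, and we identify what is possible instead.

\subsection{Contribution of This Work}
Fix $K$ and $T$. We consider two guarantees, each required in every stochastic environment with a unique optimal arm:
\begin{align*}
\Tot(A,B):&\quad R(T)\le AH+B,\\
\Arm(A,B):&\quad \Delta_iP_i\le Ah_i+B\quad\mbox{for every suboptimal arm }i.
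\end{align*}
UCB-V satisfies both with $A=O(\log T)$ and $B=0$. Let $\Mtot(A,B)$ and $\Marm(A,B)$ be the infimum of the worst-case adversarial regret over all algorithms with the respective guarantee. Our first result determines their order for any number of arms.

\begin{theorem}
\label{thm:order}
There is a universal constant $a_0$ such that, whenever $2\le K\le T$ and $a_0\log T\le A\le T^{1/3}$,
\begin{align*}
\Mtot(A,0)=\Theta\left(\sqrt{(K+\log T)\,T}\right),\qquad
\Marm(A,0)=\Theta\left(\min\left\{T,\sqrt{KT\log T}\right\}\right),
\end{align*}
with universal implied constants.
\end{theorem}

The second result gives the leading constants and the trade-off with the remainder.

\begin{theorem}
\label{thm:sharp}
Fix $K\ge2$ and $b\in[0,1/2)$. Let $T\to\infty$ with $A/\log T\to\infty$ and $A=T^{o(1)}$. Then
\begin{align*}
\Mtot(A,T^b)&=\left(\tfrac12+o(1)\right)\sqrt{(1-2b)\,T\log T},\\
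\Marm(A,T^b)&=\left(\tfrac12+o(1)\right)\sqrt{(1-2b)(K-1)\,T\log T}.
\end{align*}
Any leading constant larger than $1/2$ is attainable with $A=O(\log T)$.
\end{theorem}

Since $h_i\ge1$, the case $b=0$ also covers $B=0$. All our lower bounds use stochastic environments only. Hence, once the variance-dependent guarantee is imposed, adversarial robustness costs nothing more in the worst-case rate or its constant. Table~\ref{table:summary} compares the results with earlier ones.

\begin{table}[t]
\caption{Variance-dependent guarantees and adversarial regret. The last four rows have matching lower bounds. In the last two, $K$ is fixed and $T$ is large.}
\label{table:summary}
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Variance-dependent guarantee & Adversarial regret\\
\midrule
UCB-V & $\Arm(O(\log T),0)$ & no guarantee\\
Tsallis-INF & none & $O(\sqrt{KT})$\\
\citet{ito2022} & asymptotic, for a fixed instance & $\sqrt{KT\log T}+O(K\log T)$\\
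\midrule
Algorithm 1 & $\Tot(O(\log T),0)$ & $O(\sqrt{(K+\log T)T})$\\
Algorithm 2 & $\Arm(O(\log T),0)$ & $O(\min\{T,\sqrt{KT\log T}\})$\\
Algorithm 3 (total) & $\Tot(O_{K,\epsilon}(\log T),0)$ & $(\frac12+O_K(\epsilon))\sqrt{T\log T}$\\
Algorithm 3 (arm-wise) & $\Arm(O_{K,\epsilon}(\log T),0)$ & $(\frac12+O_K(\epsilon))\sqrt{(K-1)T\log T}$\\
\bottomrule
\end{tabular}
\end{table}

To our knowledge, no earlier adversarially robust algorithm satisfies \eqref{eq:ucbv}. The algorithm of \citet{ito2022} does not: Proposition~\ref{prop:example} gives an instance with $H=1$ on which its regret is $\Omega(\sqrt T/\log T)$. The instance depends on $T$, so this is consistent with their theorem. Algorithm~1 removes their remainder and improves their worst-case rate at the same time. It also keeps their first-order and second-order bounds, up to constant factors. Their bound for corrupted environments behaves differently, since no algorithm can satisfy it without a remainder (Remark~\ref{rem:corruption}).

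The lower bound comes from a simple situation. Suppose one arm has constant loss $1/2$ and another is a nearly fair coin. If the coin is better, by however little, \eqref{eq:ucbv} allows only logarithmic regret. The player may therefore abandon a slightly better coin with probability at most about $T^{-1/2}$. This forces the player to stay with a slightly worse coin until about $\frac12\sqrt{T\log T}$ has been lost. Under the arm-wise guarantee, each of $K-1$ coins must be treated with this caution. Under the total guarantee, a second competitive coin makes $H$ large, and the caution is no longer required. Most of our work goes into showing that there is no other obstruction.

\begin{remark}
We do not optimize the constant in $A=O(\log T)$, which is much larger than the asymptotic constant of \citet{ito2022}. Algorithm~3 serves to identify the sharp constants and needs very large $T$. Like the algorithm of Ito et al., Algorithm~1 is analyzed for a unique optimal arm. The guarantees of Algorithms~2 and~3 also hold with several optimal arms.
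\end{remark}

\subsection{Related Work}
BOBW algorithms were introduced by \citet{bubeck2012}. Their algorithm and that of \citet{auer2016} test the stochastic hypothesis and switch to an adversarial algorithm when a test fails. Algorithms~2 and~3 follow this pattern. Algorithm~1 modifies the method of \citet{ito2022}, which builds on \citet{wei2018} and \citet{zimmert2019}. \citet{nguyen2025} obtain data-dependent BOBW bounds with optimal dependence on $T$, and \citet{mzhang2026} obtains the optimal first-order bound. The stochastic bounds in these two papers do not scale with the variances. In the purely stochastic setting, \citet{garivier2022} combine $O(\sqrt{KT})$ regret with asymptotic optimality for all distributions on $[0,1]$. The conflict shown here is therefore specific to bounds that are uniform over instances.

The closest precedent for our lower bound comes from prediction with expert advice. There, nearly constant regret to a favored benchmark costs $\Omega(\sqrt{T\log T})$ regret to the best expert \citep{evendar2008}, and \citet{koolen2013} describes the exact frontier for two experts. For $K=2$, our lower bound is a stochastic form of that trade-off, once one observes that \eqref{eq:ucbv} makes the noisy arm a favored one. \citet{lattimore2015} studies bandits with a favored arm specified in advance. In our problem the favored arms are determined by unknown variances, and the dependence on $K$ is different. The proof uses the change-of-measure method of \citet{lai1985}.

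Several components of the algorithms are known. Second-order corrections to loss estimates are used by \citet{wei2018} and \citet{chen2021} to bound the regret by the variance of the comparator. We reverse their sign in order to exclude that variance. The bonus in Algorithm~3 is that of Exp3.P \citep{auer2002}. Elimination with empirical Bernstein intervals appears in \citet{mnih2008}, and sampling the widest surviving interval is also used by \citet{xzhang2026}. Our probing rule is a one-dimensional log-barrier update \citep{foster2016}, whose state evolves like the wealth in testing by betting \citep{waudby2024}.

\section{Problem Setup}
The player knows $K\ge2$ and $T\ge\max\{55,K\}$. We write $\gamma=\log T\ge4$, let $N_i$ be the total number of pulls of arm $i$, and put $P_i=\E[N_i]$. The $i$-th unit vector is $\chi_i$. For $y\ge0$, the notation $x\lesssim y$ means $x\le cy$ for a constant $c$, which is universal unless stated otherwise.

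\paragraph{Stochastic environment}
The vectors $\ell(t)$ are i.i.d. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$. We set $\mu^*=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu^*$, and $i^*$ denotes an optimal arm. Since only one coordinate is observed per round, we may equivalently generate the observations by reading, in order, from independent i.i.d.\ sequences attached to the arms.

\paragraph{Adversarial environment}
The vector $\ell(t)$ is any, possibly randomized, function of the history before round $t$. We use $L^*=\min_j\E[\sum_t\ell_j(t)]$ and $Q_\infty=\min_{m\in[0,1]^K}\E[\sum_t\|\ell(t)-m\|_\infty^2]$. Over any $n\le T$ rounds, Tsallis-INF has regret at most $4\sqrt{Kn}+1\le5\sqrt{KT}$ \citep[Theorem~1]{zimmert2021}. To \emph{fall back} means to run a fresh copy of Tsallis-INF in all remaining rounds.

\paragraph{Stochastic environment with adversarial corruption}
An adversary turns i.i.d.\ vectors $\ell'(t)$ into the losses $\ell(t)$, at a cost $C=\E[\sum_t\|\ell(t)-\ell'(t)\|_\infty]$. Means, variances and gaps refer to $\ell'$, while regret refers to $\ell$.

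\section{Proposed Algorithms}
\subsection{Algorithm 1: the total guarantee}
We use optimistic follow-the-regularized-leader (OFTRL). As in \citet{ito2022}, the prediction $m_i(t)$ is the average of the value $1/2$ and the losses of arm $i$ observed before round $t$. Define
\begin{align*}
z(t)&=\ell_{I(t)}(t)-m_{I(t)}(t),&
\beta_i(t)&=\Bigl(16^2+\frac1\gamma\sum_{s<t}\one[I(s)=i]z(s)^2\Bigr)^{1/2},\\
\alpha(t)&=\frac{16z(t)^2}{\beta_{I(t)}(t)},&
\tilde\ell(t)&=m(t)+\Bigl(\frac{z(t)}{p_{I(t)}(t)}-\alpha(t)\Bigr)\chi_{I(t)}.
\end{align*}
The arm $I(t)$ is drawn from the minimizer over the probability simplex
\begin{align*}
p(t)=\argmin_p\Bigl\{\Bigl\langle m(t)+\sum_{s<t}\tilde\ell(s),\,p\Bigr\rangle+\psi_t(p)\Bigr\},\qquad \psi_t(p)=\sum_{i=1}^K\beta_i(t)\phi(p_i),
\end{align*}
where
\begin{align*}
\phi(x)=-\log x+(1-x)\log(1-x)+\gamma(1-x)+1/T.
\end{align*}
The bonus $\alpha(t)$ and the linear term in $\phi$ both favor noisy arms. Finally, let
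\begin{align*}
U_j(n)=\gamma\sum_{i\ne j}\beta_i(n+1).
\end{align*}
Let $\tau$ be the first $n\ge0$ with $\min_jU_j(n)\ge\sqrt{KT}$, or $\tau=T$ if there is none. The algorithm falls back after round $\tau$.

\subsection{Algorithm 2: the arm-wise guarantee}
Algorithms~2 and~3 are built from two components.

\paragraph{Elimination rule}
Given $n\ge1$ samples of arm $i$ with empirical mean $\hat\mu_i$ and empirical variance $\hat\sigma_i^2$ (normalized by $n$), put
\begin{align*}
\hat w_i=\min\bigl\{2,\ c_1(\hat\sigma_i\sqrt{\gamma/n}+\gamma/n)\bigr\},\qquad \lo_i=\hat\mu_i-\hat w_i,\qquad \hi_i=\hat\mu_i+\hat w_i,
\end{align*}
where $c_1$ is a large universal constant. For $n=0$ put $\hat\mu_i=1/2$ and $\hat w_i=2$. Within a set $G$ of arms, call $i$ \emph{plausible} if $\lo_i\le\min_{k\in G}\hi_k$ for the current intervals. The \emph{elimination rule on $G$} pulls a plausible arm of largest width $\hat w_i$. It updates the intervals using only its own pulls.

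\paragraph{Audited stage}
A stage is specified by a set $F\subseteq[K]$, a \emph{level} $\theta(t)\in[-2,1]$ determined before each round, a rule for \emph{main rounds}, and a threshold $D>0$. It maintains variables $S$, $Z_i$ and $V_i$, all initially zero. For each $i\notin F$, round $t$ is a \emph{probe} of arm $i$ with probability
\begin{align*}
r_i(t)=\rho_{\beta_i}(Z_i),\qquad\mbox{where}\quad\rho_\beta(x)=\frac{\beta}{\max\{x,2K\beta\}},\quad\beta_i=\sqrt{4+V_i/\gamma}.
\end{align*}
These events are mutually exclusive, and a probe of $i$ pulls arm $i$. Their total probability is $r(t)=\sum_{i\notin F}r_i(t)\le1/2$. All other rounds are main rounds.

Let $y(t)=\ell_{I(t)}(t)-\theta(t)\in[-1,3]$. The updates are as follows.
\begin{itemize}
\item In every round, add $y(t)$ to $S$.
\item After a probe of $i\notin F$, add $y(t)/r_i(t)$ to $Z_i$ and $y(t)^2$ to $V_i$.
\item After a pull of $j\in F$, add $y(t)/p_j(t)$ to $Z_j$, where $p_j(t)>0$ is the conditional probability of $I(t)=j$.
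\end{itemize}
The stage ends with an \emph{alarm} as soon as
\begin{align}
\label{eq:alarm}
S-\min\{0,Z_1,\dots,Z_K\}>D.
\end{align}

Algorithm~2 runs one stage with $F=\emptyset$. Main rounds follow the elimination rule on $[K]$, the level is $\theta(t)=\min_k\lo_k$, and $D=c_2\sqrt{KT\gamma}$ for a large universal constant $c_2$. After an alarm it falls back. If $K\gamma>T$, it simply uses the elimination rule in every round.

\subsection{Algorithm 3: the sharp constants}
The inputs are $b\in[0,1/2)$ and $\epsilon\in(0,1/4]$. Set $\kappa=1$ in the \emph{total version} and $\kappa=K-1$ in the \emph{arm-wise version}. With a large constant $c_3$ depending only on $K$, define
\begin{gather*}
W=\sqrt{T\gamma},\qquad\delta=\sqrt{\gamma/T},\qquad n_0=\lceil\epsilon^2T\rceil,\\
L=(\tfrac12-b)\gamma+\log\gamma,\qquad D_0=\sqrt{\kappa TL/2},\qquad D_1=c_3\epsilon W.
\end{gather*}

\paragraph{Stage 1}
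Run a stage with $F=\emptyset$, level $\theta(t)=\min_k\lo_k$ and threshold $D_1$. Let $n_i$ count the main pulls of arm $i$. Call $i$ \emph{open} if it is plausible in $[K]$, $n_i<n_0$, and $\hat w_i>\epsilon\delta$. A main round pulls the widest open arm and updates its interval. After an alarm, fall back. Otherwise the stage is \emph{completed} when no arm is open. At that time we fix
\begin{align*}
F=\{i:n_i=n_0\},\qquad G=\{i\notin F:\hat w_i\le\epsilon\delta\},\qquad
\theta=\min\Bigl\{1,\ \min_{i\notin F}\lo_i,\ \min_{i\in[K]}\hi_i\Bigr\}.
\end{align*}

The next two stages use this set $F$ and the constant level $\theta$. Each has a set $J$ of options and a parameter $\eta\ge0$. For $j\in F$, let $\hat y_j(t)$ be the increment of $Z_j$, and let $\tilde Z_j$ be the running sum within the stage of
\begin{align*}
\tilde y_j(t)=\hat y_j(t)-\frac{\eta}{8p_j(t)}.
\end{align*}
For the extra option $0$, all these quantities are zero. A main round draws $j\in J$ with probability
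\begin{align*}
\pi_j(t)=(1-\epsilon^2)q_j(t)+\frac{\epsilon^2}{|J|},\qquad q_j(t)=\frac{\exp(-\tilde Z_j/\sqrt T)}{\sum_{k\in J}\exp(-\tilde Z_k/\sqrt T)}.
\end{align*}
Drawing $j\in F$ means pulling arm $j$. Thus $p_j(t)=(1-r(t))\pi_j(t)\ge\epsilon^2/(2K)$, as $|J|\le K$ below.

\paragraph{Stage 2}
This stage is skipped if $F=\emptyset$. It uses $J=F$ and threshold $D_0+D_1$. We take $\eta=0$ in the total version and $\eta=\sqrt{8L/(\kappa T)}$ in the arm-wise version. After an alarm, go to Stage~3.

\paragraph{Stage 3}
If $G=\emptyset$, fall back. Otherwise use $J=F\cup\{0\}$, $\eta=0$ and threshold $D_1$. Option $0$ makes one pull of a fresh copy of the elimination rule on $G$. After an alarm, fall back.

\section{Regret Analysis for the Proposed Algorithms}
\subsection{Overview of the analysis}
For Algorithm~1, we bound the regret to arm $j$ by the prediction errors of the arms \emph{other than $j$}. The algorithm falls back only when this bound has reached $\sqrt{KT}$ for every $j$, so falling back changes the bound by a constant factor. Until then, only one arm can contribute more than $\sqrt{KT}$, and it contributes $O(\sqrt{T\gamma})$.

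For Algorithms~2 and~3, the adversarial bounds follow directly from the thresholds. The work is to show that stochastic environments cause few probes and few harmful alarms. In Algorithm~3, the arms in $F$ have already received a constant fraction of all pulls, so playing them further is affordable. Stage~2 keeps to these arms until the probability of wrongly leaving them is about $e^{-L}$. Its threshold $D_0$ is the only cost of leading order. Proofs not given in this section are in Appendix~\ref{app}.

\subsection{Analysis for Algorithm 1}
\begin{lemma}
\label{lem:oftrl}
In any environment and for any arm $j$, we have $\E[\sum_{t\le\tau}(\ell_{I(t)}(t)-\ell_j(t))]\le53\E[U_j(\tau)]$.
\end{lemma}

\begin{proposition}
\label{prop:alg1}
Algorithm~1 satisfies $\Tot(O(\gamma),0)$. In adversarial environments,
\begin{align*}
R(T)\lesssim\min\Bigl\{\sqrt{(K+\gamma)T},\ \sqrt{K\gamma\min\{L^*,T-L^*,Q_\infty\}}+K\gamma\Bigr\}.
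\end{align*}
In corrupted environments with a unique optimal arm, $R_{i^*}(T)\lesssim H\gamma+\sqrt{CH\gamma}$. The same bound holds for $R(T)$ after adding $\sqrt{C\gamma\sigma_{i^*}^2/\Delta_{\min}}$, where $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.
\end{proposition}

\begin{proof}
The rounds after $\tau$ contribute at most $5\sqrt{KT}\Pr[\tau<T]\le5\E[U_j(\tau)]$. Hence $R_j(T)\le58\E[U_j(\tau)]$.

Whether $\tau=0$ depends only on $K$ and $T$, and in that case $R(T)\le5\sqrt{KT}$. Suppose $\tau\ge1$. Each round increases $\gamma\sum_i\beta_i(t)$ by at most one, so
\begin{align*}
U_j(\tau)\le\min_kU_k(\tau)+\gamma\max_i\beta_i(\tau+1)\le\sqrt{KT}+1+16\gamma+\sqrt{T\gamma}.
\end{align*}
This proves $R(T)\lesssim\sqrt{(K+\gamma)T}$.

By \citet[Lemma~3]{ito2022}, the total squared error of $m_i(t)$ over the first $n$ pulls of arm $i$ exceeds that of any fixed $m_i^*\in[0,1]$ by at most $\log(1+n)+5/4\le2\gamma$. Jensen's inequality then gives, for every $j$ and $m^*$,
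\begin{align}
\label{eq:loo}
R_j(T)\lesssim\sum_{i\ne j}\left(\gamma+\sqrt{\gamma\E\Bigl[\sum_{t=1}^T\one[I(t)=i](\ell_i(t)-m_i^*)^2\Bigr]}\right).
\end{align}
Take $m^*$ to be the minimizer in $Q_\infty$, the zero vector, or the all-ones vector. The Cauchy--Schwarz inequality gives $R(T)\lesssim K\gamma+\sqrt{K\gamma Q}$ with $Q$ equal to $Q_\infty$, $L^*+R(T)$, or $T-L^*-R(T)$, respectively. Solving for $R(T)$ yields the data-dependent bounds.

In a corrupted environment, take $m^*=\mu$ and use $(\ell_i-\mu_i)^2\le2(\ell_i'-\mu_i)^2+2|\ell_i-\ell_i'|$. Then \eqref{eq:loo} gives
\begin{align*}
R_j(T)\lesssim K\gamma+\sqrt{KC\gamma}+\sum_{i\ne j}\sqrt{\gamma\sigma_i^2P_i}.
\end{align*}
We have $K\le2H$ and $\sum_i\Delta_iP_i\le R_{i^*}(T)+2C$. Therefore $\sum_{i\ne i^*}\sqrt{\gamma\sigma_i^2P_i}\le\sqrt{H\gamma(R_{i^*}(T)+2C)}$. Taking $j=i^*$ and solving proves the bound on $R_{i^*}(T)$, and the case $C=0$ is $\Tot(O(\gamma),0)$. If $2C\le\Delta_{\min}T$, then $R(T)=R_{i^*}(T)$. Otherwise, the only additional term for $j\ne i^*$ is at most $\sqrt{\gamma\sigma_{i^*}^2T}\le\sqrt{2C\gamma\sigma_{i^*}^2/\Delta_{\min}}$.
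\end{proof}

\subsection{Analysis for audited stages and Algorithm 2}
\begin{lemma}
\label{lem:stage}
Suppose that $p_j(t)\ge p_{\min}$ for all $j\in F$, where $p_{\min}\le1/(2K)$. In any environment, conditionally on the history before a stage, the expected regret to any arm during the stage is at most $D+3+1/p_{\min}$.
\end{lemma}

\begin{proof}
Given the past and $\ell(t)$, the increment of $Z_j$ has mean $\ell_j(t)-\theta(t)$. By optional stopping, the expected regret to $j$ equals the expected final value of $S-Z_j$. This is at most the expected final value of the left side of \eqref{eq:alarm}. A probe of $i$ either adds $2Ky(t)\ge-2K$ to $Z_i$, or multiplies a positive $Z_i$ by $1+y(t)/\beta_i\ge1/2$. For $j\in F$, the increment of $Z_j$ is at least $-1/p_{\min}$. So the left side of \eqref{eq:alarm} grows by at most $3+1/p_{\min}$ per round, and it is at most $D$ before the last round.
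\end{proof}

For stochastic environments, define $w_i(0)=1$ and
\begin{align*}
w_i(n)=\min\bigl\{1,\ \sigma_i\sqrt{\gamma/n}+\gamma/n\bigr\}\qquad(n\ge1).
\end{align*}
The function $w_i(n)$ is nonincreasing and $nw_i(n)$ is nondecreasing. For $n\ge1$ we have $w_i(n-1)\le2w_i(n)$ and $w_i(n)\le2\sqrt{\gamma/n}$. By considering the larger of the two summands in $w_i(n)$, we also get, for $\lambda\ge1$,
\begin{align}
\label{eq:invert}
0<\Delta_i\le\lambda w_i(n)\quad\Longrightarrow\quad\Delta_in\le4\lambda^2h_i\gamma.
\end{align}

\begin{lemma}
\label{lem:good}
Run Algorithm~2 or~3 in a stochastic environment. There is an event $\cG$ of probability $1-O(T^{-2})$ on which the following hold at all times and in all stages.
\begin{enumerate}
\item[(a)] Every interval built from $n$ samples of arm $i$ satisfies $|\hat\mu_i-\mu_i|\le\hat w_i/2$ and $w_i(n)\le\hat w_i\lesssim w_i(n)$.
\item[(b)] Let $N$ count the probes of a given arm, or the main rounds, so far in the stage. If $\bar N$ is the sum of the corresponding conditional probabilities, then $|N-\bar N|\le\bar N/2+6\gamma$.
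\item[(c)] Suppose that $i\notin F$ has been probed $n$ times in the stage, and that all levels so far in the stage are at most $\mu_i$. Then, with sums taken over these probes,
\begin{align*}
\sum(\mu_i-\theta(t))\lesssim nw_i(n),\qquad\sum y(t)\lesssim nw_i(n),\qquad-Z_i\lesssim Knw_i(n).
\end{align*}
\end{enumerate}
\end{lemma}

Consider the intervals of a set $G$ that contains an optimal arm. On $\cG$, every optimal arm in $G$ is plausible. An arm $k$ minimizing $\lo_k$ is also plausible, and $\lo_k\le\mu^*$. For any plausible $i$ we have $\mu_i\le\lo_i+2\hat w_i\le\hi_k+2\hat w_i$. Therefore
\begin{align}
\label{eq:plausible}
\Delta_i\le\mu_i-\min_{k\in G}\lo_k\le4\max\{\hat w_k:k\mbox{ is plausible}\}.
\end{align}

\begin{proposition}
\label{prop:alg2}
Algorithm~2 satisfies $\Arm(O(\gamma),0)$, and its adversarial regret is $O(\min\{T,\sqrt{KT\gamma}\})$.
\end{proposition}

\begin{proof}
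Suppose $K\gamma\le T$. By Lemma~\ref{lem:stage}, the adversarial regret is at most $D+3+2K+5\sqrt{KT}$.

In a stochastic environment, work on $\cG$, whose complement contributes $O(1/T)$ to each $P_i$. At the $n$-th main pull of arm $i$, \eqref{eq:plausible} gives
\begin{align*}
\Delta_i\le\mu_i-\theta(t)\le4\hat w_i\lesssim w_i(n).
\end{align*}
After $n\ge1$ probes of arm $i$, Lemma~\ref{lem:good}(c) and $\theta(t)\le\mu^*$ also give $\Delta_i\lesssim w_i(n)$. By \eqref{eq:invert}, a suboptimal arm is pulled $O(h_i\gamma/\Delta_i)$ times during the stage.

It remains to exclude an alarm. The sum of $y(t)$ over the first $n$ main pulls of an arm is $\lesssim nw_i(n)+\sum_{k\le n}w_i(k)\lesssim\sqrt{n\gamma}$. The same bound holds for its first $n$ probes. Thus $S\lesssim\sqrt{KT\gamma}$ by Cauchy--Schwarz. Since $r_i(t)\le1/(2K)$, part (b) shows that each arm is probed $O(T/K)$ times. Part (c) then gives $-Z_i\lesssim\sqrt{KT\gamma}$. So there is no alarm if $c_2$ is large enough.

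If $K\gamma>T$, only the bound on main pulls is needed, and $R(T)\le T$ is trivial.
\end{proof}

\subsection{Analysis for Algorithm 3}
\label{sec:alg3}
In this subsection and the proofs of its lemmas, implied constants may depend on $K$, but not on $\epsilon$. The horizon is assumed sufficiently large in terms of $K$, $b$ and $\epsilon$. Note that $T\delta=\gamma/\delta=W$. The two lemmas concern stochastic environments and hold when $c_3$ is large enough.

\begin{lemma}
\label{lem:stage1}
On $\cG$, Stage~1 raises no alarm. The pulls of a suboptimal arm $i$ in Stage~1, together with its probes in later stages, number $O(\epsilon^{-4}h_i\gamma/\Delta_i)$. If Stage~1 is completed, then $F\cup G$ contains all optimal arms and
\begin{align}
\label{eq:level}
\mu^*-\theta\le2\epsilon\delta,\qquad|\mu_j-\theta|\lesssim\delta/\epsilon\quad(j\in F).
\end{align}
Moreover, throughout each of Stages~2 and~3,
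\begin{align}
\label{eq:cheap}
\sum_tr(t)\lesssim\epsilon^2T,\qquad\sum_{\mathrm{probes}}y(t)\lesssim\epsilon W,\qquad-Z_i\lesssim\epsilon W\quad(i\notin F).
\end{align}
\end{lemma}

Call $F$ \emph{regular} if it contains an optimal arm and satisfies one further condition: $|F|\le K-1$ in the arm-wise version, and $\max_{j\in F}\Delta_j\le\epsilon\delta$ in the total version.

\begin{lemma}
\label{lem:alarms}
(a) The probability that $G$ contains an optimal arm and Stage~3 raises an alarm is $O(T^{-2})$.
(b) The probability that $F$ is regular and Stage~2 raises an alarm is at most $e^{-L}+O(T^{-2})$.
\end{lemma}

\begin{proposition}
\label{prop:alg3}
The total and arm-wise versions of Algorithm~3 satisfy $\Tot(A,T^b)$ and $\Arm(A,T^b)$, respectively, with $A=O(\epsilon^{-7}\gamma)$. Their adversarial regret is at most $\frac12\sqrt{(1-2b)\kappa T\gamma}+O(\epsilon W)$.
\end{proposition}

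\begin{proof}
Applying Lemma~\ref{lem:stage} to the three stages gives
\begin{align*}
R(T)\le D_0+3D_1+O(\epsilon^{-2})+5\sqrt{KT},
\end{align*}
which is the adversarial bound.

In a stochastic environment, events of probability $O(T^{-2})$ contribute $O(1/T)$ and may be ignored. On $\cG$, Lemma~\ref{lem:stage1} covers Stage~1 and all probes. It also shows that every suboptimal $j\in F$ satisfies
\begin{align}
\label{eq:free}
\Delta_jT\le\epsilon^{-2}\Delta_jn_0\lesssim\epsilon^{-6}h_j\gamma,
\end{align}
which covers all pulls of arms in $F$. Only the pulls of arms outside $F$ made by option $0$ or after falling back remain.

We first dispose of one case in the total version. Suppose that, with positive probability, $\cG$ occurs and some $j\in F$ has $\Delta_j>\epsilon\delta$. Then \eqref{eq:free} gives the deterministic inequality $W\lesssim\epsilon^{-7}H\gamma$. The adversarial bound $R(T)\lesssim W$ then already proves the claim. We may thus assume that this does not happen.

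If $G$ contains an optimal arm, Lemma~\ref{lem:alarms}(a) lets us ignore falling back. By \eqref{eq:plausible} and \eqref{eq:invert}, option $0$ pulls a suboptimal arm $i$ only $O(h_i\gamma/\Delta_i)$ times.

Otherwise $F$ contains an optimal arm. Either $F=[K]$, and no pulls remain to be counted, or $F$ is regular. In the latter case the remaining pulls all follow an alarm in Stage~2. Given the history at such an alarm, the expected sum of the gaps of all later pulls equals the later regret to $i^*$. This is $O(W)$ by Lemma~\ref{lem:stage} and the bound for Tsallis-INF. By Lemma~\ref{lem:alarms}(b), the contribution of these pulls is
\begin{align*}
O\bigl(W(e^{-L}+T^{-2})\bigr)=O(T^b/\sqrt\gamma),
\end{align*}
which is at most $T^b$ for large $T$.
\end{proof}

\section{Regret Lower Bound}
\begin{theorem}
\label{thm:lower}
For each $\zeta\in(0,1/10]$ there is $L_0\ge1$ with the following property. For an algorithm satisfying $\Tot(A,B)$, put $\kappa=1$ and $\Gamma=(K-1)A+B$. For one satisfying $\Arm(A,B)$, put $\kappa=K-1$ and $\Gamma=A+B$. If $L:=\log(\sqrt{\kappa T}/\Gamma)\ge L_0$, then in some stochastic environment
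\begin{align*}
R(T)\ge(1-2\zeta)\Delta T,\qquad\mbox{where}\quad\Delta=\min\Bigl\{\zeta,\ (1-3\zeta)\sqrt{\frac{\kappa L}{2T}}\Bigr\}.
\end{align*}
\end{theorem}

\begin{proof}
Let $J=\{2,\dots,\kappa+1\}$. In environment $0$, arm $1$ has constant loss $1/2$, the arms in $J$ are independent Bernoulli with mean $1/2+\Delta$, and all other arms have constant loss $1$. For $j\in J$, environment $j$ differs only in that arm $j$ has mean $1/2-\zeta\Delta$. Write $\Pr_0$ and $\Pr_j$ for the corresponding laws.

In environment $j$, arm $j$ is the unique optimal arm, and arm $1$ has gap $\zeta\Delta$ and $h_1=1$. When $\kappa=1$ we also have $H=K-1$. Either guarantee therefore gives $\zeta\Delta\E_j[N_1]\le\Gamma$. Since $L\ge1$ and $\kappa\le T$, we have $\Delta T\ge\zeta\sqrt{\kappa T}$. Markov's inequality yields
\begin{align}
\label{eq:markov}
\Pr\nolimits_j[N_1\ge\zeta T]\le\frac{\Gamma}{\zeta^2\Delta T}\le\zeta^{-3}e^{-L}.
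\end{align}

Let $E_j=\{N_1\ge\zeta T,\ N_j\le T/\kappa\}$. This event depends on the sequence of arm $j$ only through its first $n=\lfloor T/\kappa\rfloor$ terms. Let $\Lambda$ be the log-likelihood ratio of these terms, for environment $0$ against environment $j$. It is a sum of $n$ i.i.d.\ variables, each taking two values at distance
\begin{align*}
u=\int_{1/2-\zeta\Delta}^{1/2+\Delta}\frac{dx}{x(1-x)}\le\frac{4(1+\zeta)\Delta}{1-4\zeta^2}\le4(1+2\zeta)\Delta.
\end{align*}
Hence $nu^2/8\le(1+2\zeta)^2(1-3\zeta)^2L\le(1-\zeta)L$. Hoeffding's lemma and $\E_0[e^{-\Lambda}]=1$ give $\E_0[\Lambda]\le nu^2/8$. Hoeffding's inequality then gives $\Pr_0[\Lambda>(1-\zeta/2)L]\le e^{-\zeta^2L/16}$. Changing measure and using \eqref{eq:markov}, we obtain
\begin{align*}
\Pr\nolimits_0[E_j]\le e^{(1-\zeta/2)L}\Pr\nolimits_j[E_j]+e^{-\zeta^2L/16}\le\zeta^{-3}e^{-\zeta L/2}+e^{-\zeta^2L/16}\le\zeta^2,
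\end{align*}
provided that $L_0$ is large enough.

If $N_1\ge\zeta T$, then at most $(1-\zeta)\kappa$ arms of $J$ have $N_j>T/\kappa$. So at least $\zeta\kappa$ of the events $E_j$ occur, and
\begin{align*}
\Pr\nolimits_0[N_1\ge\zeta T]\le\frac1{\zeta\kappa}\sum_{j\in J}\Pr\nolimits_0[E_j]\le\zeta.
\end{align*}
It follows that $\E_0[N_1]\le2\zeta T$. Every other arm has gap at least $\Delta$ in environment $0$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The upper bounds are Propositions~\ref{prop:alg1} and~\ref{prop:alg2}. Every algorithm has worst-case regret at least $\sqrt{KT}/20$, already in stochastic environments \citep[Theorem~5.1]{auer2002}. This proves both lower bounds when $T$ is bounded by a constant, and the bound on $\Mtot$ when $K\ge\gamma$. In the remaining cases, $A\le T^{1/3}$ gives $L\ge\gamma/6-\log\gamma\ge\gamma/12$, and we apply Theorem~\ref{thm:lower} with $\zeta=1/10$.
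\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $\Gamma=T^{b+o(1)}$, so $L=(1/2-b+o(1))\gamma$ in Theorem~\ref{thm:lower}. Letting $T\to\infty$ and then $\zeta\to0$ gives the lower bounds. For each fixed $\epsilon$, Proposition~\ref{prop:alg3} applies for all large $T$. This proves the last assertion, and letting $\epsilon\to0$ gives the upper bounds.
\end{proof}

\begin{remark}
\label{rem:corruption}
\citet{ito2022} prove $R(T)\le\mathcal R+O(\sqrt{C\mathcal R})$ under corruption, where $\mathcal R$ is their stochastic bound including its remainder. No algorithm achieves this with $\mathcal R=AH$ and $A=T^{o(1)}$, even for $K=2$. Such an algorithm would satisfy $\Tot(A,0)$. Environment $0$ in the proof of Theorem~\ref{thm:lower} can be produced from environment $2$ by randomly changing zeros to ones, at cost $C=(1+\zeta)\Delta T=\Theta(\sqrt{T\gamma})$. This corrupted environment has $H=1$, and yet $R(T)\ge(1-3\zeta)C$. In particular, the extra term for $R(T)$ in Proposition~\ref{prop:alg1} cannot be dropped.
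\end{remark}

Finally, we show that the remainder in their stochastic bound reflects the behavior of their algorithm.

\begin{proposition}
\label{prop:example}
Let $K=2$ and $\Delta=1/\sqrt T$. Let arm $1$ have constant loss $1/2$, and let arm $2$ be Bernoulli with mean $1/2-\Delta$, so that $H=1$. The algorithm of \citet{ito2022}, with any fixed value of its parameter, has $R(T)=\Omega(\sqrt T/\log T)$.
\end{proposition}

\begin{proof}
Their Lemmas~2 and~4 state that, with their weighted squared prediction errors $\alpha_i(t)$,
\begin{align*}
R(T)\lesssim K\gamma+\sum_i\sqrt{\gamma\E\Bigl[\sum_t\alpha_i(t)\Bigr]},\qquad
\E\Bigl[\sum_t\alpha_i(t)\Bigr]\le\frac2{\sqrt\gamma}\sum_{k\ne i}P_k\quad\mbox{for every }i.
\end{align*}
Here constants may depend on their parameter. Apply these bounds in the mirrored environment, where arm $2$ has mean $1/2+\Delta$, and let $P_1'$ be the expected number of pulls of arm $1$ there. The prediction for arm $1$ is always $1/2$, so $\alpha_1(t)=0$. Thus $\Delta(T-P_1')\lesssim\gamma+\gamma^{1/4}\sqrt{P_1'}$, which implies $P_1'\gtrsim T/\sqrt\gamma$ for large $T$.

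Under the stated environment, the likelihood ratio of the mirrored one has second moment
$(1+\frac{4\Delta^2}{1/4-\Delta^2})^T\le e^{32}$.
Cauchy--Schwarz gives $(P_1'/T)^2\le e^{32}P_1/T$. Hence $R(T)=\Delta P_1\gtrsim\sqrt T/\gamma$.
\end{proof}

\section{Conclusion}
A finite-time regret bound that ignores the variance of the optimal arm has an unavoidable worst-case cost. The optimal regret has order $\sqrt{(K+\log T)T}$ when the bound is imposed on the total regret, and $\sqrt{KT\log T}$ when it is imposed on each arm. For fixed $K$ we also determined the leading constants. Two questions remain open here: whether the first rate holds uniformly in $K$ with several optimal arms, and what the sharp constants are when the horizon is unknown.

\begin{thebibliography}{99}
\small
\bibitem[Audibert et al.(2009)]{audibert2009}
J.-Y. Audibert, R. Munos, and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

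\bibitem[Auer et al.(2002)]{auer2002}
P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Auer and Chiang(2016)]{auer2016}
P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In \emph{COLT}, 2016.

\bibitem[Bubeck and Slivkins(2012)]{bubeck2012}
S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. In \emph{COLT}, 2012.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Chen et al.(2021)]{chen2021}
L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.

\bibitem[Even-Dar et al.(2008)]{evendar2008}
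E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72:21--37, 2008.

\bibitem[Foster et al.(2016)]{foster2016}
D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and \'E. Tardos. Learning in games: Robustness of fast convergence. In \emph{NeurIPS}, 2016.

\bibitem[Freedman(1975)]{freedman1975}
D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Garivier et al.(2022)]{garivier2022}
A. Garivier, H. Hadiji, P. M\'enard, and G. Stoltz. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{JMLR}, 23, 2022.

\bibitem[Ito et al.(2022)]{ito2022}
S. Ito, T. Tsuchiya, and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. In \emph{COLT}, 2022. Lemma numbers refer to arXiv:2206.06810.

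\bibitem[Koolen(2013)]{koolen2013}
W. M. Koolen. The Pareto regret frontier. In \emph{NeurIPS}, 2013.

\bibitem[Lai and Robbins(1985)]{lai1985}
T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Lattimore(2015)]{lattimore2015}
T. Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.

\bibitem[Mnih et al.(2008)]{mnih2008}
V. Mnih, C. Szepesv\'ari, and J.-Y. Audibert. Empirical Bernstein stopping. In \emph{ICML}, 2008.

\bibitem[Nguyen et al.(2025)]{nguyen2025}
Q. Nguyen, S. Ito, J. Komiyama, and N. A. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. In \emph{COLT}, 2025.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudby2024}
I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

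\bibitem[Wei and Luo(2018)]{wei2018}
C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem[M.~Zhang(2026)]{mzhang2026}
M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

\bibitem[X.~Zhang(2026)]{xzhang2026}
X. Zhang. Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

\bibitem[Zimmert et al.(2019)]{zimmert2019}
J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. In \emph{ICML}, 2019.

\bibitem[Zimmert and Seldin(2021)]{zimmert2021}
J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 22(28):1--49, 2021.
\end{thebibliography}

\appendix
\section{Omitted Proofs}
\label{app}
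We use two elementary facts. First, suppose $0<\beta_k\le\beta_{k+1}\le2\beta_k$ and $\beta_{k+1}^2=\beta_k^2+x_k^2/\gamma$. Then
\begin{align}
\label{eq:telescope}
\sum_{k\le n}\frac{x_k^2}{\beta_k}=\gamma\sum_{k\le n}(\beta_{k+1}-\beta_k)\frac{\beta_{k+1}+\beta_k}{\beta_k}\le3\gamma\beta_{n+1}.
\end{align}
The second is a form of the inequality of \citet{freedman1975}. Let $X_t$ be martingale differences with $|X_t|\le M$ and conditional variances $v_t$. Fix $0<\lambda\le1/M$ and $x>0$. With probability at least $1-e^{-x}$,
\begin{align}
\label{eq:freedman}
\sum_{t\le n}X_t\le\frac{\lambda(1+\lambda M)}2\sum_{t\le n}v_t+\frac x\lambda\qquad\mbox{for all }n.
\end{align}
This follows from $e^s\le1+s+(1+|s|)s^2/2$ for $|s|\le1$ and the maximal inequality for nonnegative supermartingales.

\subsection{Proof of Lemma~\ref{lem:oftrl}}
Since $x\log x+\gamma x\ge-1/(eT)$, we have $\phi\ge0$, and so $0\le\psi_1\le\psi_2\le\cdots$. Let $d_t$ be the Bregman divergence of $\psi_t$. The standard OFTRL inequality \citep[Lemma~1]{ito2022} holds pathwise for arbitrary loss vectors. For any probability vector $u$ with positive entries, it gives
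\begin{align}
\label{eq:oftrl}
\sum_{t\le\tau}\langle\tilde\ell(t),p(t)-u\rangle\le\psi_{\tau+1}(u)+\sum_{t\le\tau}\sup_q\bigl\{\langle\tilde\ell(t)-m(t),p(t)-q\rangle-d_t(q,p(t))\bigr\}.
\end{align}

\paragraph{Stability terms}
Fix $t$, and abbreviate $p=p_{I(t)}(t)$, $\beta=\beta_{I(t)}(t)\ge16$ and $z'=z(t)-p\alpha(t)$. Then $\tilde\ell(t)-m(t)=(z'/p)\chi_{I(t)}$ and $|z'|\le2|z(t)|\le2$. Let $d^{(1)}$ and $d^{(2)}$ be the Bregman divergences of $-\log x$ and $(1-x)\log(1-x)$. Direct maximization \citep[Lemma~5]{ito2022} gives
\begin{align*}
\sup_x\{a(p-x)-d^{(1)}(x,p)\}&=ap-\log(1+ap)\le a^2p^2&&(ap\ge-1/2),\\
\sup_x\{a(p-x)-d^{(2)}(x,p)\}&=(1-p)(e^a-a-1)\le(1-p)a^2&&(a\le1).
\end{align*}
Take $a=z'/(p\beta)$, and use the first bound if $p\le1/2$ and the second otherwise. In both cases, the $t$-th supremum in \eqref{eq:oftrl} is at most $4(1-p)z'^2/\beta\le(1-p)\alpha(t)$.

The vector $\hat\ell(t)=\tilde\ell(t)+\alpha(t)\chi_{I(t)}$ is an unbiased estimator of $\ell(t)$. Replacing $\tilde\ell(t)$ by $\hat\ell(t)$ on the left of \eqref{eq:oftrl} adds $\alpha(t)(p-u_{I(t)})$. Hence
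\begin{align}
\label{eq:cancel}
\sum_{t\le\tau}\langle\hat\ell(t),p(t)-u\rangle\le\psi_{\tau+1}(u)+\sum_{t\le\tau}\alpha(t)(1-u_{I(t)}).
\end{align}
Choose $u=(1-K/T^2)\chi_j+T^{-2}\one$, so that $1-u_j\le1/T$. Since $\alpha(t)\le1$, the rounds with $I(t)=j$ contribute at most $1$ to the last sum. By \eqref{eq:telescope}, the other rounds contribute at most $48U_j(\tau)$.

\paragraph{Penalty term}
For $i\ne j$ we have $\phi(u_i)\le4\gamma$. Also $\phi(u_j)\le(\gamma+3)/T$ and $\beta_j(\tau+1)\le T$. Therefore $\psi_{\tau+1}(u)\le4U_j(\tau)+2\gamma$.

Now take expectations in \eqref{eq:cancel}, using that $\tau$ is a stopping time. Replacing the comparator $u$ by $\chi_j$ costs at most $T(1-u_j)\le1$. The resulting bound is $52\E[U_j(\tau)]+2\gamma+2$, and $U_j(\tau)\ge16\gamma$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:good}}
For each arm and stage, use separate i.i.d.\ sequences for probes and for main pulls. Let $\xi_1,\dots,\xi_T$ be the centered terms of such a sequence for arm $i$. Both $\xi_k$ and $\xi_k^2-\sigma_i^2$ have absolute value at most $1$ and variance at most $\sigma_i^2$. Apply Bernstein's inequality and a union bound over the $O(T^3)$ windows of consecutive terms in these sequences. With probability $1-O(T^{-2})$, every window of length $n$ satisfies
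\begin{align}
\label{eq:window}
\Bigl|\sum\xi_k\Bigr|\lesssim nw_i(n),\qquad\Bigl|\sum(\xi_k^2-\sigma_i^2)\Bigr|\lesssim nw_i(n).
\end{align}

\paragraph{Part (a)}
Put $s=\sqrt{\gamma/n}$. By \eqref{eq:window}, both $|\hat\mu_i-\mu_i|$ and $|\hat\sigma_i^2-\sigma_i^2|$ are $\lesssim\sigma_is+s^2$. Considering $\sigma_i\ge s$ and $\sigma_i<s$ separately gives $|\hat\sigma_i-\sigma_i|\lesssim s$. So $\hat\sigma_is+s^2$ and $\sigma_is+s^2$ agree up to constant factors. This gives $\hat w_i\lesssim w_i(n)$. It also gives the other two inequalities for large $c_1$ when $\hat w_i<2$, and they are trivial when $\hat w_i=2$.

\paragraph{Part (b)}
Apply \eqref{eq:freedman} to the centered indicators and their negatives, with $M=1$, $\lambda=1/2$ and $x=3\gamma$. Then take a union bound over the $O(K)$ counters.

\paragraph{Part (c)}
As in the proof of Lemma~\ref{lem:stage}, each probe either adds $2Ky(t)$ to $Z_i$ or keeps a positive $Z_i$ positive. Thus $Z_i\ge-2KT$. The conditional mean of each increment is at most $3$. So $Z_i+2KT+3(T-t)$, stopped at the end of the stage, is a nonnegative supermartingale with initial value at most $3T^2$. With probability $1-O(T^{-2})$, therefore, $Z_i\le T^5$ at all times for all probed arms and all stages. We include this event in $\cG$.

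Define $\Phi_\beta(x)=\int_0^x\rho_\beta(s)\,ds$. It is nondecreasing in $x$ and in $\beta$, and $\Phi_\beta(T^5)\le\beta(1+5\gamma)$. The function $1/\rho_\beta$ is nondecreasing and $(1/\beta)$-Lipschitz. Hence, for $r=\rho_\beta(x)$, $\beta\ge2$ and $y\ge-1$,
\begin{align*}
\Phi_\beta(x+y/r)-\Phi_\beta(x)=\int_0^y\frac{\rho_\beta(x+s/r)}r\,ds\ge\int_0^y\frac{ds}{1+s/\beta}\ge y-\frac{y^2}\beta.
\end{align*}
(For $y<0$, both the pointwise comparison and the orientation of the integrals are reversed.) Summing over the probes and using \eqref{eq:telescope}, we obtain
\begin{align*}
\sum y(t)\le\beta_i(1+5\gamma)+3\gamma\beta_i\lesssim\gamma+\sqrt{\gamma V_i}.
\end{align*}
Let $\Sigma=\sum(\mu_i-\theta(t))$, whose terms lie in $[0,3]$. Then $\sum y(t)=\Sigma+\sum\xi_k$. By \eqref{eq:window}, $V_i\le2\sum\xi_k^2+6\Sigma\lesssim n\sigma_i^2+\gamma+\Sigma$. It follows that
\begin{align*}
\Sigma\lesssim\sigma_i\sqrt{n\gamma}+\gamma+\sqrt{\gamma\Sigma},
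\end{align*}
and so $\Sigma\lesssim\sigma_i\sqrt{n\gamma}+\gamma$. Together with $\Sigma\le3n$, this is the first claim. The second follows from the first and \eqref{eq:window}.

For the third, suppose $Z_i<0$. Every probe since $Z_i$ was last nonnegative added $2Ky(t)\ge2K\xi_k$. Applying \eqref{eq:window} to this window of probes gives $-Z_i\lesssim Knw_i(n)$.\qed

\subsection{Proof of Lemma~\ref{lem:stage1}}
Work on $\cG$, and consider the $n$-th main pull of arm $i$ in Stage~1. Every plausible arm is open, or has width at most $\epsilon\delta<\hat w_i$, or has $n_0$ samples. So \eqref{eq:plausible} gives
\begin{align}
\label{eq:stage1}
\Delta_i\le\mu_i-\theta(t)\lesssim w_i(n)+\sqrt{\gamma/n_0}\lesssim\min\bigl\{\sqrt{\gamma/n},\ \epsilon^{-2}w_i(n)\bigr\}.
\end{align}
The last step uses $n\le n_0$, $\sqrt{\gamma/n_0}\le\delta/\epsilon$ and $\epsilon\delta<\hat w_i\lesssim w_i(n)$. Now \eqref{eq:invert} bounds the number of main pulls. The probes of Stage~1 are bounded as in Proposition~\ref{prop:alg2}.

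There are at most $Kn_0$ main rounds, so Stage~1 has $O(n_0)$ rounds by Lemma~\ref{lem:good}(b). As in Proposition~\ref{prop:alg2}, \eqref{eq:stage1} and Lemma~\ref{lem:good}(a),(c) show that $S$ and all $-Z_i$ are $\lesssim\sqrt{n_0\gamma}\lesssim\epsilon W$. The implied constants do not depend on $c_3$, so there is no alarm when $c_3$ is large.

Suppose that Stage~1 is completed. An optimal arm is plausible and not open, so it lies in $F\cup G$. An arm $i\in G$ has $\lo_i\ge\mu^*-2\epsilon\delta$. An arm outside $F\cup G$ is not plausible, so $\lo_i>\min_k\hi_k\ge\mu^*$. Hence $\theta\ge\mu^*-2\epsilon\delta$. In the other direction, $\theta-\mu^*\le2\hat w_{i^*}\lesssim\delta/\epsilon$. For $j\in F$, \eqref{eq:stage1} with $n=n_0$ gives $\Delta_j\lesssim\delta/\epsilon$. This proves \eqref{eq:level}.

Finally, let $i\notin F$ have $n\ge1$ probes so far in Stage~2 or in Stage~3. Since $\mu_i-\theta\ge\mu_i-\lo_i\ge w_i(n_i)/2$, Lemma~\ref{lem:good}(c) gives
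\begin{align}
\label{eq:compare}
w_i(n_0)\le w_i(n_i)\lesssim w_i(n).
\end{align}
We have $\Delta_i\lesssim\epsilon^{-2}w_i(n_i)$ by \eqref{eq:stage1}, or trivially if $n_i=0$. So \eqref{eq:compare} and \eqref{eq:invert} give the claimed bound on the number of probes. For large $T$ we have $n_0\ge4\gamma$, and then $w_i(n)\le\sqrt{n_0/n}\,w_i(n_0)$ whenever $n\ge n_0$. Thus \eqref{eq:compare} also implies $n\lesssim n_0$. Parts (b) and (c) of Lemma~\ref{lem:good} now give \eqref{eq:cheap}.\qed

\subsection{Proof of Lemma~\ref{lem:alarms}}
Consider Stage~2, or Stage~3 when $G$ contains an optimal arm. All sums run from the start of the stage to an arbitrary round in it. We work on $\cG$ and exclude $O(K)$ further events, each of probability at most $T^{-3}$. No implied constant below depends on $c_3$.

\paragraph{A bound on $S$}
Since $\langle\pi(t),\hat y(t)\rangle=\one[I(t)\in F]\,y(t)/(1-r(t))$, we have
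\begin{align}
\label{eq:split}
y(t)=\one[I(t)\notin F]\,y(t)-\one[I(t)\in F]\frac{r(t)y(t)}{1-r(t)}+\langle\pi(t),\hat y(t)\rangle.
\end{align}
We bound the sums of the three terms in turn.

In the first term, probes contribute $\lesssim\epsilon W$ by \eqref{eq:cheap}. If option $0$ has pulled $i\in G$ a total of $n\ge1$ times, then $\Delta_i\lesssim w_i(n)$ by \eqref{eq:plausible}. By Lemma~\ref{lem:good}(a) and \eqref{eq:level}, these pulls contribute $\lesssim nw_i(n)+\epsilon W$. The definition of $G$ gives $nw_i(n)\le Tw_i(T)\le Tw_i(n_i)\le\epsilon W$. So the first sum is $\lesssim\epsilon W$.

The second term, including its sign, has absolute value at most $3$. Its conditional mean is $r(t)\sum_{j\in F}\pi_j(t)(\theta-\mu_j)$, and its conditional variance is $O(r(t))$. By \eqref{eq:level} and \eqref{eq:cheap}, the means sum to $\lesssim(\delta/\epsilon)\epsilon^2T=\epsilon W$. Inequality \eqref{eq:freedman} with $\lambda=\delta/\epsilon$ and $x=3\gamma$ bounds the centered sum by $O(\epsilon W)$ as well.

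For the third term, note that for $j\in F$ the variable $\hat y_j(t)$ has conditional mean $\mu_j-\theta$. Its absolute value and conditional variance are $O(\epsilon^{-2})$. Use \eqref{eq:level}, and apply \eqref{eq:freedman} in both directions with $\lambda=\epsilon\delta$ and $x=3\gamma$. This gives
\begin{align}
\label{eq:Zsize}
|Z_j|\lesssim W/\epsilon\qquad(j\in J).
\end{align}
Exponential weights with rate $\nu$ and losses in $[-M,M]$ has regret at most $\nu^{-1}\log|J|+\nu TM^2/2$ on every sequence of length at most $T$ \citep[Theorem~2.2]{cesa2006}. For large $T$, therefore,
\begin{align*}
\sum_t\langle q(t),\tilde y(t)\rangle\le\min_{j\in J}\tilde Z_j+O(\epsilon^{-4}\sqrt T)\le\min_{j\in J}\tilde Z_j+\epsilon W.
\end{align*}
The uniform part of $\pi(t)$ contributes at most $\epsilon^2\max_j\tilde Z_j\le\epsilon^2\max_jZ_j\lesssim\epsilon W$ to $\sum_t\langle\pi(t),\tilde y(t)\rangle$. Moreover, $\eta\lesssim\delta$ and \eqref{eq:cheap} give
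\begin{align*}
\sum_t\langle\pi(t),\hat y(t)-\tilde y(t)\rangle=\sum_t\frac{\eta|F|}{8(1-r(t))}\le\frac{\eta|F|T}8+O(\epsilon W).
\end{align*}
Summing \eqref{eq:split}, we conclude that
\begin{align}
\label{eq:S}
S\le(1-\epsilon^2)\min_{j\in J}\tilde Z_j+\frac{\eta|F|T}8+O(\epsilon W).
\end{align}
Using $\tilde Z_j\le Z_j$ and \eqref{eq:Zsize} once more, we obtain
\begin{align}
\label{eq:SZ}
S-Z_j\le\frac{\eta|F|T}8+O(\epsilon W)\qquad(j\in J).
\end{align}

\paragraph{Part (a)}
In Stage~3 we have $\eta=0$ and $0\in J$. So \eqref{eq:SZ} bounds $S$, and $S-Z_j$ for $j\in F$, by $O(\epsilon W)$. For $i\notin F$, \eqref{eq:cheap} then bounds $S-Z_i$ by $O(\epsilon W)$. There is no alarm when $c_3$ is large.

\paragraph{Part (b)}
For regular $F$, we have $\eta|F|T/8\le D_0/2$ in both versions. In view of \eqref{eq:SZ} and \eqref{eq:cheap}, it suffices to show that $S\le D_0+O(\epsilon W)$ throughout Stage~2, outside one more event of probability $e^{-L}$. We apply the following martingale inequalities conditionally on a history of Stage~1 for which $F$ is regular and \eqref{eq:level} holds.

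In the total version, every $j\in F$ has $\mu_j-\theta\le3\epsilon\delta$. Given the chosen arm, the centered loss has mean zero and lies in an interval of length one. By the maximal Azuma--Hoeffding inequality, with probability at least $1-e^{-L}$,
\begin{align*}
\sum_t\one[I(t)\in F]\bigl(\ell_{I(t)}(t)-\mu_{I(t)}\bigr)\le\sqrt{TL/2}=D_0
\end{align*}
at all times. Adding at most $3\epsilon W$ for the means and $O(\epsilon W)$ for the probes proves the bound on $S$.

In the arm-wise version, take an optimal arm $i^*\in F$. By \eqref{eq:level}, $\hat y_{i^*}(t)$ has conditional mean at most $2\epsilon\delta$ and conditional variance
\begin{align*}
v_t\le\frac{1/4+O(\delta^2/\epsilon^2)}{p_{i^*}(t)}.
\end{align*}
Apply \eqref{eq:freedman} with $\lambda=(1-\epsilon)\eta$, $M=O(\epsilon^{-2})$ and $x=L$. For large $T$ we have $\frac12\lambda(1+\lambda M)v_t\le\eta/(8p_{i^*}(t))$, which is the bonus subtracted in $\tilde y_{i^*}(t)$. So with probability at least $1-e^{-L}$, at all times,
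\begin{align*}
\tilde Z_{i^*}\le2\epsilon W+\frac L{(1-\epsilon)\eta}\le\frac{D_0}2+O(\epsilon W).
\end{align*}
Substituting this into \eqref{eq:S} gives $S\le D_0+O(\epsilon W)$.\qed

\end{document}
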